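# Hidden strong convexity in structured non-smooth minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The excessive gap technique minimizes $f(x)=\hat f(x)+\max_u\{\langle Ax,u\rangle-\hat\phi(u)\}$ at the rate $O(1/k^2)$, in any norm, provided that the term $\hat f$ is strongly convex. We determine what remains of this rate when $\hat f$ is convex and only the sum $f$ is known to be strongly convex. We consider deterministic methods that know all the data except $A$ and make $k$ multiplications by $A$ and its adjoint. For the Euclidean norm the rate $O(1/k^2)$ survives, even for the duality gap. The best rate valid for all norms and dimensions is $\Theta(k^{-4/3})$. The lower bound uses a norm, depending on $k$, generated by a tree of almost orthogonal vectors in a space of polynomial dimension. The same construction gives two results on deterministic black-box methods, again in the worst case over norms. For Lipschitz strongly convex functions the optimal rate is $\Theta(k^{-2/3})$ rather than $\Theta(1/k)$. For strongly convex quadratics the complexity at high accuracy is proportional to the condition number rather than to its square root.

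**Keywords:** Non-smooth optimization, strong convexity, lower complexity bounds, non-Euclidean norms, structural optimization, duality gap.

## 1 Introduction

**Motivation.** In [8], Nesterov studied the minimization of functions

$$f(x)=\hat f(x)+\max_{u\in Q_2}\{\langle Ax,u\rangle-\hat\phi(u)\},\qquad x\in Q_1. \tag{1.1}$$

His Theorem 5 treats the case where $\hat f$ is strongly convex with parameter $\hat\sigma$. For linear $\hat\phi$, it bounds the duality gap after $k$ iterations by $2M^2/(\hat\sigma k^2)$, where $M$ is the product of $\|A\|$ and the size of $Q_2$. The primal norm is arbitrary, and neither its geometry nor the dimension enters the estimate.

The abstract and the introduction of [8] present this as a result on strongly convex *objectives*. The theorem, however, uses only the strong convexity carried by $\hat f$. The convexity parameter $\sigma$ of $f$ can be much larger than $\hat\sigma$, and it can be positive when $\hat\sigma=0$. We call the excess *hidden* strong convexity, and we ask how far it can improve the estimate.

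Let $\chi\ge1$ be a regularity constant of the primal norm, defined in Section 2; for a Euclidean norm, $\chi=1$. We prove that the optimal worst-case error of deterministic methods after $k$ multiplications by $A$ and $A^*$ is

$$\frac{M^2}{\sigma k^2}\,\min\Big\{\frac{\sigma}{\hat\sigma},\ \chi,\ k^{2/3}\Big\}, \tag{1.2}$$

up to absolute constant factors, once $k$ exceeds an absolute constant. The worst case is taken over all problems, norms and dimensions with the given parameters. The result holds both for the primal residual and for the duality gap. Computations with the known data are not counted.

Thus, for a Euclidean norm, $\hat\sigma$ can be replaced by $\sigma$. For a general norm, hidden strong convexity gives no gain in the worst case during the first $(\sigma/\hat\sigma)^{3/2}$ steps, and the best norm-independent guarantee after that is $k^{-4/3}$. We also find the corresponding black-box rate. The optimal deterministic rates are as follows.

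| Problem class | Euclidean norm | Worst norm |
|---|---|---|
| Black box, $f$ Lipschitz and strongly convex | $k^{-1}$ | $\boldsymbol{k^{-2/3}}$ |
| Model (1.1), $f$ strongly convex | $k^{-2}$ | $\boldsymbol{k^{-4/3}}$ |
| Model (1.1), $\hat f$ strongly convex | $k^{-2}$ | $k^{-2}$ |

For the Euclidean norm, the lower bound of order $k^{-2}$ is due to Ouyang and Xu [9], who build on the work of Nemirovsky [6]. We use the same bidiagonal chain and the classical resisting oracle [7]. The term with $\chi$ in (1.2) can be obtained for the primal residual by standard restarts; see Juditsky and Nesterov [3] for the black-box version. Restarts alone give no dual certificate on the whole of $Q_1$. Recent results on matrix games [4, 5] go in another direction: they determine how much can be gained when $Q_2$ is a simplex. To our knowledge, the lower bounds for large $\chi$, the two bold entries of the table, and the gap estimate under hidden strong convexity are new.

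Two ideas are borrowed from other fields. Our norm is reminiscent of James's tree space [2], and the correction of dual residuals in Section 6 resembles the recursion used by Sherman for network flows [10].

Section 2 describes the problem class and a basic scheme. In Section 3 we construct the norm, and in Section 4 we derive the lower bound. Sections 5 and 6 give a method attaining it. Section 7 treats black-box problems.

**Notation.** The spaces $E_1$ and $E_2$ are finite-dimensional. Their norms are both written $\|\cdot\|$, and the dual norms $\|\cdot\|^*$. For $A:E_1\to E_2^*$ we put $\|A\|=\max\{\langle Ax,u\rangle:\|x\|\le1,\ \|u\|\le1\}$. On $\mathbb R^n$ we write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. A function $p$ is *$\lambda$-strongly convex* if

$$p(\tau x+(1-\tau)y)\le\tau p(x)+(1-\tau)p(y)-\tfrac\lambda2\tau(1-\tau)\|x-y\|^2,\qquad\tau\in[0,1].$$

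Such a function exceeds its minimum by at least $\frac\lambda2$ times the squared distance to the minimizer.

## 2 Model of the problem

Let $Q_1\subset E_1$ and $Q_2\subset E_2$ be compact convex sets, and let $\hat f$ and $\hat\phi$ be continuous convex functions on them. Define

$$\Psi(x,u)=\hat f(x)+\langle Ax,u\rangle-\hat\phi(u),\qquad f(x)=\max_{u\in Q_2}\Psi(x,u),\qquad\phi(u)=\min_{x\in Q_1}\Psi(x,u).$$

Denote by $f^*$ the minimal value of $f$ on $Q_1$. Then $\phi(u)\le f^*\le f(x)$.

The set $Q_2$ has a continuous $1$-strongly convex prox-function $d_2$, with minimum $0$ and maximum $D_2$. We place the origin of $E_2$ at its minimizer. This adds to $\hat f$ a linear term, which is found by one multiplication. Given a bound $L\ge\|A\|$, put

$$M=L\sqrt{2D_2}.$$

Then $\|A^*u\|^*\le M$ on $Q_2$, and so $f-\hat f$ is $M$-Lipschitz.

**Assumption 1** *On $Q_1$, the function $f$ is $\sigma$-strongly convex and $\hat f$ is $\hat\sigma$-strongly convex, where $\sigma>0$ and $0\le\hat\sigma\le\sigma$.*

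**Assumption 2** *There is a known $1$-strongly convex function $d$ on $E_1$ with $0\le d(x)\le\frac\chi2\|x\|^2$.*

We allow $\hat\sigma=0$, and then $\sigma/\hat\sigma=\infty$. We also allow $\chi=\infty$, which means that Assumption 2 is dropped. The minimizer of $f$ is denoted by $x^*$.

A *method* knows the norms, the sets, the functions $\hat f,\hat\phi,d,d_2$ and all the constants. It learns about $A$ only by *calls* $(x,u)\mapsto(Ax,A^*u)$, with arbitrary $x\in E_1$ and $u\in E_2$. Between calls it may perform any deterministic computation. This covers the schemes of [8], with any prox-functions and any restart rules. We call an operator $A$ *admissible* if $\|A\|\le L$ and Assumption 1 holds.

Our basic tool is a variant of Theorem 5 in [8], in which $\hat\phi$ is kept inside the auxiliary problem, as in [11]. We include the proof for completeness.

**Lemma 1** *Let $p$ be a known continuous function such that $\hat f+p$ is $\lambda$-strongly convex on $Q_1$, with $\lambda>0$. For any $\delta>0$, using $2\lceil M\sqrt{2/(\lambda\delta)}\rceil$ calls, we can find $\bar x\in Q_1$ and $\bar u\in Q_2$ such that*

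$$\Psi(x,\bar u)+p(x)\ \ge\ f(\bar x)+p(\bar x)-\delta\qquad\forall x\in Q_1. \tag{2.1}$$

**Proof:**
Put $\Psi_p=\Psi+p$, $\phi_p(u)=\min_{x\in Q_1}\Psi_p(x,u)$, $\Lambda=L^2/\lambda$, $B_j=\frac12j(j+1)$ and $\tau_j=\frac2{j+1}$. Starting from $\bar u_0=w_0=0$, compute for $j=1,\dots,T$

$$\hat u_j=(1-\tau_j)\bar u_{j-1}+\tau_jw_{j-1},\qquad x_j=\arg\min_{x\in Q_1}\Psi_p(x,\hat u_j),$$

$$w_j=\arg\max_{u\in Q_2}\psi_j(u),\qquad\bar u_j=(1-\tau_j)\bar u_{j-1}+\tau_jw_j,$$

where $\psi_j(u)=\sum_{i\le j}i\,\Psi_p(x_i,u)-2\Lambda d_2(u)$. An iteration needs only $A^*\hat u_j$ and $Ax_j$.

By strong convexity,

$$\Psi_p(x,u)\ge\Psi_p(x_j,u)+\tfrac\lambda2\|x-x_j\|^2+\langle A(x-x_j),u-\hat u_j\rangle.$$

Hence

$$\Psi_p(x_j,u)-\tfrac\Lambda2\|u-\hat u_j\|^2\le\phi_p(u)\le\Psi_p(x_j,u).$$

We claim that $\psi_j(w_j)\le B_j\phi_p(\bar u_j)$. This is true for $j=0$. If it is true for $j-1$, then

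$$\begin{aligned}\psi_j(w_j)&\le B_{j-1}\phi_p(\bar u_{j-1})-\Lambda\|w_j-w_{j-1}\|^2+j\,\Psi_p(x_j,w_j)\\&\le B_j\Psi_p(x_j,\bar u_j)-\Lambda\tau_j^{-2}\|\bar u_j-\hat u_j\|^2\ \le\ B_j\phi_p(\bar u_j),\end{aligned}$$

since $\tau_j^{-2}\ge B_j/2$. Take $\bar x=B_T^{-1}\sum_{i\le T}i\,x_i$ and $\bar u=\bar u_T$. By convexity,

$$f(\bar x)+p(\bar x)-\phi_p(\bar u)\le\frac{2\Lambda D_2}{B_T}\le\frac{2M^2}{\lambda T^2}.\qquad\square$$

## 3 A norm generated by a tree

Fix an integer $N\ge2$ and a real $m\in[1,N]$. Put

$$\alpha=m^{-1/2},\qquad q=108N^4,\qquad n=\lfloor4Nq^2\ln q\rfloor+1.$$

Consider a rooted tree with $N$ levels, in which every node above the last level has $q$ children. It has at most $q^N$ nodes. We assign to each node $\nu$ a unit vector $e_\nu\in\mathbb R^n$ so that

$$|\langle e_\nu,e_{\nu'}\rangle|\le1/q\qquad\text{for }\nu\ne\nu'. \tag{3.1}$$

Such vectors exist. Indeed, choose them independently and uniformly in $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, (3.1) fails for some pair with probability at most $q^{2N}e^{-n/(2q^2)}<1$.

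A *frame* is a matrix $V=(v_1,\dots,v_N)$ with orthonormal columns in $\mathbb R^n$ such that, for some path $\nu_1,\dots,\nu_N$ from the root to a leaf,

$$v_1=e_{\nu_1},\qquad|v_j-e_{\nu_j}|\le\tfrac13N^{-3/2},\quad j=2,\dots,N. \tag{3.2}$$

All frames have the same first column. The next lemma shows that the other columns cannot be predicted.

**Lemma 2** *Suppose that, for $i=1,\dots,N-1$, two vectors $a_i,a_i'\in\mathbb R^n$ are given as functions of $v_1,\dots,v_i$. Then there is a frame in which $v_j$ is orthogonal to $a_i$ and $a_i'$ whenever $j>i$.*

**Proof:**
Assume that $\nu_1,\dots,\nu_i$ and $v_1,\dots,v_i$ have been chosen. Let $P$ be the orthogonal projector onto the span of all $v_l,a_l,a_l'$ with $l\le i$. Its rank is at most $3N$.

By (3.1), the Gram matrix of the vectors assigned to the children of $\nu_i$ has norm at most $2$. Therefore the sum of $|Pe_\nu|^2$ over these children is at most $6N$. Choose a child $\nu_{i+1}$ whose vector $e$ satisfies $|Pe|^2\le6N/q$, and put $v_{i+1}=(e-Pe)/|e-Pe|$. Then

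$$|v_{i+1}-e|^2=2-2\sqrt{1-|Pe|^2}\le2|Pe|^2\le\frac1{9N^3}.\qquad\square$$

Let $D$ be the difference operator on $\mathbb R^N$: $(Dy)_1=y_1$ and $(Dy)_j=y_j-y_{j-1}$ for $j\ge2$. Its Euclidean operator norm is at most $2$. For a frame $V$ define

$$A_V=VDV^T+\alpha(I-VV^T).$$

If $x=Vy+z$ with $V^Tz=0$, then $|A_Vx|^2=|Dy|^2+\alpha^2|z|^2$.

The following observation will be used three times. If $x$ is orthogonal to $v_{i+1},\dots,v_N$ and $i<N$, then $y_j=0$ for $j>i$ and $z=x-\sum_{j\le i}y_jv_j$. Since $D$ is bidiagonal,

$$A_Vx,\quad A_V^Tx,\quad A_V^TA_Vx\quad\text{are determined by }x\text{ and }v_1,\dots,v_{i+1}. \tag{3.3}$$

Now we define the norm:

$$\|x\|=\sup_V\ \max\big\{2\alpha|x|,\ |A_Vx|,\ |V^Tx|_\infty\big\}, \tag{3.4}$$

where the supremum is taken over all frames. Clearly,

$$2\alpha|x|\le\|x\|\le2|x|. \tag{3.5}$$

Hence Assumption 2 holds with $d(x)=2|x|^2$ and $\chi=m$.

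By definition, this norm dominates all the operators $A_V$. The key fact is that any *one* of them, together with a small Euclidean term, controls the norm from above. Define $W_V(x)\ge0$ by

$$W_V(x)^2=\tfrac1m|x|^2+m|A_Vx|^2.$$

**Lemma 3** *For every frame $V$ and every $x\in\mathbb R^n$,*

$$|V^Tx|_\infty\le W_V(x),\qquad\|x\|\le7\,W_V(x). \tag{3.6}$$

*Moreover, $\|V\mathbf 1\|\le5\sqrt{N/m}$, where $\mathbf 1=(1,\dots,1)^T$.*

**Proof:**
Let $V'$ be any frame. Suppose that the paths of $V$ and $V'$ have exactly $s$ common nodes, and let $\Pi$ be the projector onto the first $s$ coordinates of $\mathbb R^N$. By (3.1) and (3.2), every entry of $V'^TV-\Pi$ is at most $\frac1q+\frac23N^{-3/2}\le N^{-3/2}$ in absolute value. So this matrix has Euclidean operator norm at most $N^{-1/2}\le\alpha$.

Write $x=Vy+z$ with $V^Tz=0$. Then

$$V'^Tx=\Pi y+\rho,\qquad|\rho|\le\alpha|x|+|z|.$$

Truncation creates at most one new difference, so $|D\Pi y|^2\le|Dy|^2+|y|_\infty^2$. Also,

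$$|A_{V'}x|\le|D\Pi y|+2|\rho|+\alpha|x|,\qquad|V'^Tx|_\infty\le|y|_\infty+|\rho|.$$

Taking the supremum over $V'$, we obtain

$$\|x\|\le\big(|Dy|^2+|y|_\infty^2\big)^{1/2}+3\alpha|x|+2|z|. \tag{3.7}$$

For $y=\mathbf 1$ and $z=0$, the right-hand side equals $\sqrt2+3\sqrt{N/m}$. This proves the last claim.

Next, $W_V(x)^2=\alpha^2|x|^2+m|Dy|^2+|z|^2$. Hence $\alpha|x|$, $|Dy|$ and $|z|$ do not exceed $W_V(x)$. Finally, putting $y_0=0$, we have for every $l$

$$y_l^2=\sum_{j\le l}(y_j-y_{j-1})(y_j+y_{j-1})\le2|Dy|\,|y|\le m|Dy|^2+\tfrac1m|y|^2\le W_V(x)^2.$$

This is the first inequality in (3.6). The second follows from (3.7), since $\sqrt2+5<7$. $\square$

## 4 Lower complexity bound

**Theorem 1** *Let $M,\sigma>0$, $\hat\sigma\in[0,\sigma]$, $\chi\in[1,\infty]$ and $k\ge1$. There are known data with these parameters, in spaces of dimension $O(k^9\ln(k+1))$, with the following property. For every deterministic method that makes at most $k$ calls, there is an admissible operator $A$ for which its output $\bar x$ satisfies*

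$$f(\bar x)-f^*\ \ge\ \frac1{4802}\cdot\frac{M^2}{\sigma(k+2)^2}\,\min\Big\{\frac\sigma{\hat\sigma},\ \chi,\ k^{2/3}\Big\}. \tag{4.1}$$

*In these data, $E_2$ is Euclidean, $Q_2$ is a ball, and $\hat f$ and $\hat\phi$ have Lipschitz-continuous gradients.*

**Proof:**
Multiplying $\Psi$ by $a>0$ and the primal norm by $c>0$ multiplies $M$ by $a/c$, and both convexity parameters by $a/c^2$. Both sides of (4.1) are then multiplied by $a$. So it suffices to treat $M=7$ and $\sigma=1/49$.

Let $m$ be the minimum in (4.1), and put

$$N=k+2,\qquad\eta=mN^{-3/2},\qquad b=\eta v_1.$$

Since $m\le N^{2/3}$, we have $\eta\le1/m$. Let $E_1$ be $\mathbb R^n$ with the norm (3.4), and let $E_2$ be $\mathbb R^n$ with the Euclidean norm. Define

$$\begin{aligned}Q_1&=\{x:\|x\|\le5/m\},&\hat f(x)&=\tfrac1{2m}|x|^2,\\Q_2&=\{u:|u|\le7\},&\hat\phi(u)&=\langle b,u\rangle+\tfrac1{2m}\big(\max\{|u|-1,0\}\big)^2.\end{aligned}$$

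Take $d_2(u)=\frac12|u|^2$ and $L=1$, so that $M=7$. None of these data depends on a frame. Assumption 2 holds because $m\le\chi$. By (3.5), $\hat f$ is strongly convex with parameter $\frac1{4m}\ge\frac\sigma m\ge\hat\sigma$.

Let us check that $A=A_V$ is admissible for every frame $V$. By (3.4), $\|A\|\le1$. On $Q_1$ we have $|Ax-b|\le6/m$. Hence the maximum over $u$ is attained at a point of length $1+m|Ax-b|\le7$, and

$$f(x)=\tfrac1{2m}|x|^2+\tfrac m2|Ax-b|^2+|Ax-b|,\qquad x\in Q_1. \tag{4.2}$$

This is the sum of $\frac12W_V(x)^2$ and a convex function. By (3.6), $f$ is $\frac1{49}$-strongly convex.

The point $x^\circ=\eta V\mathbf 1$ belongs to $Q_1$, because Lemma 3 gives $\|x^\circ\|\le5\sqrt m/N\le5/m$. It satisfies $Ax^\circ=b$. Therefore

$$f^*\le f(x^\circ)=\frac{N\eta^2}{2m}=\frac m{2N^2}.$$

Now fix a method; we may assume that it makes exactly $k$ calls. Apply Lemma 2, taking for $(a_i,a_i')$ its $i$-th query when $i\le k$, and $a_{k+1}=a'_{k+1}=\bar x$. This is legitimate. By (3.3), the answer to the $i$-th query is determined by $v_1,\dots,v_{i+1}$, whatever later columns are chosen orthogonally to this query.

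We obtain a frame $V$ such that the output of the method on $A_V$ is orthogonal to $v_N$. For $y=V^T\bar x$ we have $y_N=0$. So the $N$ entries of $Dy-(\eta,0,\dots,0)^T$ add up to $-\eta$, and

$$f(\bar x)\ge|A\bar x-b|\ge\frac\eta{\sqrt N}=\frac m{N^2}.$$

Thus $f(\bar x)-f^*\ge m/(2N^2)$. It remains to note that $M^2/\sigma=2401$. $\square$

The restriction $m\le k^{2/3}$ has a simple origin. The term $\frac m2|Ax-b|^2$ supplies the hidden strong convexity, and it is $O(1)$-Lipschitz only within distance $O(1/m)$ of the origin. The point $x^\circ$ must fit into this region. In the next two sections we show that no other construction can do better.

## 5 Solving a perturbed problem

We first look for a pair $(\bar x,\bar u)\in Q_1\times Q_2$ satisfying a relaxed optimality condition:

$$\boxed{\ \Psi(x,\bar u)+\gamma\|x-\bar x\|\ \ge\ f(\bar x)-\gamma^2/\sigma\qquad\forall x\in Q_1.\ } \tag{5.1}$$

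Throughout this section, $\gamma=2^{-i}M$ for an integer $i\ge0$. We give two ways of ensuring (5.1).

The first one does not use Assumption 2. It needs a known convex $M$-Lipschitz function $g$ such that $\hat f+g$ is $\sigma$-strongly convex on $Q_1$. Such a function can always be chosen without calls. Indeed, the set of admissible operators is non-empty and is determined by the known data. Fix any element $A'$ of this set and put

$$g(x)=\max_{u\in Q_2}\{\langle A'x,u\rangle-\hat\phi(u)\}. \tag{5.2}$$

**Lemma 4** *Condition (5.1) can be satisfied after at most $6(M/\gamma)^{3/2}$ calls.*

**Proof:**
Put $\theta=\gamma/(2M)$. Apply Lemma 1 with

$$p=\theta(\hat f+g),\qquad\lambda=\theta\sigma,\qquad\delta=\gamma^2/\sigma.$$

This takes $2\lceil2(M/\gamma)^{3/2}\rceil\le6(M/\gamma)^{3/2}$ calls. Inequality (2.1) at $x=\bar x$ gives $\Psi(\bar x,\bar u)\ge f(\bar x)-\delta$. Since $g$ and $\langle A\,\cdot\,,\bar u\rangle$ are $M$-Lipschitz,

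$$p(x)-p(\bar x)\le\theta\big[\Psi(x,\bar u)-\Psi(\bar x,\bar u)\big]+\gamma\|x-\bar x\|.$$

Substituting this into (2.1), we get

$$(1+\theta)\Psi(x,\bar u)+\gamma\|x-\bar x\|\ge f(\bar x)-\delta+\theta\Psi(\bar x,\bar u)\ge(1+\theta)(f(\bar x)-\delta).$$

Dividing by $1+\theta$, we obtain (5.1). $\square$

This proof explains the exponent $4/3$. In units of $M^2/\sigma$, the regularization produces a bias of order $\theta^2$, while the basic scheme has error $1/(\theta k^2)$. The two terms are balanced at $\theta=k^{-2/3}$.

The second way is to use restarts.

**Lemma 5** *If $\chi<\infty$, condition (5.1) can be satisfied after at most $68\sqrt\chi\,M/\gamma$ calls.*

**Proof:**
Let $y\in Q_1$ satisfy $\|y-x^*\|\le r$. One *round* consists in applying Lemma 1 with

$$p(x)=\lambda d(x-y),\qquad\lambda=\frac\sigma{16\chi},\qquad\delta=\frac{\sigma r^2}{32}. \tag{5.3}$$

It takes $2\lceil32\sqrt\chi M/(\sigma r)\rceil$ calls. Since $p\ge0$, inequality (2.1) at $x=x^*$ gives

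$$f(\bar x)-f^*\le\tfrac12\lambda\chi r^2+\delta=\tfrac1{16}\sigma r^2. \tag{5.4}$$

Hence $\|\bar x-x^*\|\le r/2$, and we can start the next round from $\bar x$ with radius $r/2$.

For the first round, let $y$ minimize $\hat f$ on $Q_1$. Then

$$\tfrac\sigma2\|y-x^*\|^2\le f(y)-f^*\le M\|y-x^*\|,$$

so we can take $r=2M/\sigma$. We stop after the round with $r=2\gamma/\sigma$. The total number of calls is at most $68\sqrt\chi M/\gamma$.

Consider the last round. If $x\in Q_1$ and $\|x-\bar x\|\le r/2=\gamma/\sigma$, then $\|x-y\|\le2r$, and (2.1) gives

$$\Psi(x,\bar u)\ge f(\bar x)-\tfrac18\sigma r^2-\tfrac1{32}\sigma r^2\ge f(\bar x)-\gamma^2/\sigma.$$

The function $\Psi(\cdot,\bar u)$ is convex, and $\Psi(\bar x,\bar u)\le f(\bar x)$. Therefore, for $\|x-\bar x\|>\gamma/\sigma$, we have $\Psi(x,\bar u)\ge f(\bar x)-\gamma\|x-\bar x\|$. This proves (5.1). $\square$

Denote

$$T(\gamma)=\min\big\{7(M/\gamma)^{3/2},\ 69\sqrt\chi\,M/\gamma\big\}.$$

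**Corollary 1** *For any $t\in E_1^*$, using at most $T(\gamma)$ calls, we can find $\bar x\in Q_1$, $\bar u\in Q_2$ and $e\in E_1^*$ with $\|e\|^*\le\gamma$ such that*

$$\Psi(x,\bar u)+\langle t+e,x-\bar x\rangle\ \ge\ f(\bar x)-\gamma^2/\sigma\qquad\forall x\in Q_1. \tag{5.5}$$

**Proof:**
Adding $\langle t,\cdot\rangle$ to $\hat f$ does not affect our assumptions, so we may take $t=0$. Find a pair satisfying (5.1). One more call gives $A^*\bar u$, after which the function $\Psi(\cdot,\bar u)$ is known. By the minimax theorem,

$$\min_{x\in Q_1}\{\Psi(x,\bar u)+\gamma\|x-\bar x\|\}=\max_{\|e\|^*\le\gamma}\ \min_{x\in Q_1}\{\Psi(x,\bar u)+\langle e,x-\bar x\rangle\}.$$

Take for $e$ a maximizer on the right. $\square$

## 6 Dual correction

Inequality (5.5) with $t=0$ already gives a primal residual of order $\gamma^2/\sigma$. It does not give the same bound for the dual residual, since $\langle e,x-\bar x\rangle$ can be of order $\gamma M/\sigma$.

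We cancel $e$ by solving a problem perturbed in the opposite direction and averaging the dual solutions. A large perturbation needs only a small weight in the average, so the perturbed problem can be solved crudely. For this reason the correction costs only a constant factor.

The scheme depends on an integer $J\ge0$. Put $\gamma=4^{-J}M$.

> **1. Initialization:** Apply Corollary 1 with $t_0=0$ and accuracy $\gamma_0=\gamma$, obtaining $(x_0,u_0,e_0)$. Set $\tilde u_0=u_0$ and $s_0=e_0$.
>
> **2. Iterations ($1\le j\le J$):**
>
> a) Set $\gamma_j=2^j\gamma$, $\ \omega_j=8^{-j}$ and $t_j=-\frac{1-\omega_j}{\omega_j}\,s_{j-1}$.
>
> b) Apply Corollary 1 with $t_j$ and $\gamma_j$, obtaining $(x_j,u_j,e_j)$.
>
> c) Set $\tilde u_j=(1-\omega_j)\tilde u_{j-1}+\omega_ju_j$ and $s_j=\omega_je_j$.
>
> **3. Output:** $(x_0,\tilde u_J)$.  (6.1)

**Lemma 6** *Scheme (6.1) makes at most $2T(\gamma)$ calls, and*

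$$f(x_0)-\phi(\tilde u_J)\le23\,\gamma^2/\sigma.$$

**Proof:**
The first claim follows from $T(2^j\gamma)\le2^{-j}T(\gamma)$.

By construction, $\|s_j\|^*\le4^{-j}\gamma$. Hence $\|t_j\|^*\le4\gamma_j$. Put $c_j=t_j+e_j$. Then $\|c_0\|^*\le\gamma$, and for $j\ge1$ we have

$$\|c_j\|^*\le5\gamma_j,\qquad s_j=(1-\omega_j)s_{j-1}+\omega_jc_j.$$

By (5.5) and the inequality $f(x_j)\ge f^*+\frac\sigma2\|x_j-x^*\|^2$, for all $x\in Q_1$,

$$\Psi(x,u_j)+\langle c_j,x-x^*\rangle\ \ge\ f(x_j)+\langle c_j,x_j-x^*\rangle-\frac{\gamma_j^2}\sigma\ \ge\ f^*-\frac{(\|c_j\|^*)^2}{2\sigma}-\frac{\gamma_j^2}\sigma.$$

We average these inequalities as in step 2c), using the concavity of $\Psi$ in $u$. Since $\omega_j\gamma_j^2=2^{-j}\gamma^2$, we get

$$\Psi(x,\tilde u_J)+\langle s_J,x-x^*\rangle\ \ge\ f^*-\Big(\frac32+\frac{27}2\sum_{j=1}^J2^{-j}\Big)\frac{\gamma^2}\sigma\ \ge\ f^*-\frac{15\gamma^2}\sigma. \tag{6.2}$$

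Let $x$ minimize $\Psi(\cdot,\tilde u_J)$ on $Q_1$. Then

$$0\ge\Psi(x,\tilde u_J)-\Psi(x^*,\tilde u_J)\ge f(x)-f^*-2M\|x-x^*\|\ge\tfrac\sigma2\|x-x^*\|^2-2M\|x-x^*\|.$$

Thus $\|x-x^*\|\le4M/\sigma$. Since $\|s_J\|^*\le\gamma^2/M$, inequality (6.2) gives $\phi(\tilde u_J)\ge f^*-19\gamma^2/\sigma$.

Finally, put $\Delta=f(x_0)-f^*$. Inequality (5.5) for $j=0$ at $x=x^*$ yields

$$\Delta\le\gamma\sqrt{2\Delta/\sigma}+\gamma^2/\sigma\le\tfrac12\Delta+2\gamma^2/\sigma.$$

Hence $\Delta\le4\gamma^2/\sigma$. $\square$

**Theorem 2** *There is an absolute constant $C\ge1$ with the following property. Under Assumptions 1 and 2 (with $\hat\sigma=0$ and $\chi=\infty$ allowed), for every $k\ge C$ there is a deterministic method that makes at most $k$ calls and returns $(\bar x,\bar u)\in Q_1\times Q_2$ with*

$$f(\bar x)-\phi(\bar u)\ \le\ C^2\,\frac{M^2}{\sigma k^2}\,\min\Big\{\frac\sigma{\hat\sigma},\ \chi,\ k^{2/3}\Big\}. \tag{6.3}$$

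**Proof:**
Let $K\ge1$, and suppose that we want a gap of at most $M^2/(\sigma K)$. If $\hat\sigma>0$, Lemma 1 with $p=0$ achieves this in $O(\sqrt{K\sigma/\hat\sigma})$ calls.

Alternatively, run (6.1) with the smallest $J$ such that $16^J\ge23K$. Then $M/\gamma=4^J\le20\sqrt K$. By Lemma 6, we reach the required gap in $O(\min\{\sqrt{\chi K},K^{3/4}\})$ calls.

Thus, for an absolute constant $C\ge1$, it suffices to make

$$C\min\big\{\sqrt{K\sigma/\hat\sigma},\ \sqrt{\chi K},\ K^{3/4}\big\}$$

calls. Choose $K=\max\{(k/C)^2\hat\sigma/\sigma,\ (k/C)^2/\chi,\ (k/C)^{4/3}\}$. $\square$

The duality gap is at least the primal residual. Hence Theorems 1 and 2 prove (1.2) for both measures of accuracy.

As in [8], the number of steps need not be fixed in advance. We can run the method for $K=1,4,16,\dots$ in turn, and the bounds on the costs of these runs grow geometrically.

Note that Theorem 2 bounds the number of calls only. The bound $k^{-4/3}$ relies on auxiliary problems involving the function $g$, and we do not claim that (5.2) can be found cheaply in general.

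## 7 Black-box minimization

The norm (3.4) also limits black-box methods. Consider first the class of $\sigma$-strongly convex functions on a known compact convex set $Q_1$. At any point of $Q_1$, the oracle returns the value of the function and a subgradient of dual norm at most $M$.

**Theorem 3** *Let $\chi\in[1,\infty]$ and $k\ge1$. In the worst case over all sets $Q_1$ and all norms satisfying Assumption 2, the optimal error of deterministic methods after $k$ calls of this oracle is, up to absolute constant factors,*

$$\frac{M^2}{\sigma k}\,\min\{\chi,\ k^{1/3}\}.$$

**Proof:**
*Lower bound.* By scaling, we may take $M=9$ and $\sigma=1/49$. Put

$$m=\min\{\chi,k^{1/3}\},\qquad N=k+2,\qquad\eta=m/N\le1/m,\qquad b=\eta v_1.$$

Use the norm (3.4) and the set $Q_1=\{x:\|x\|\le5/m\}$. For a frame $V$, let

$$f(x)=\max_{1\le j\le N}\{\eta-\langle v_j,x\rangle\}+\tfrac1{2m}|x|^2+\tfrac m2|A_Vx-b|^2.$$

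By (3.6), this function is $\frac1{49}$-strongly convex. The oracle returns

$$-v_j+\tfrac1mx+mA_V^T(A_Vx-b),$$

where $j$ is the smallest maximizing index. By (3.4), the dual norms of these three terms on $Q_1$ are at most $1$, $\frac54$ and $6$.

If $x$ is orthogonal to $v_{i+1},\dots,v_N$, then $j\le i+1$. In view of (3.3), the answer is determined by $v_1,\dots,v_{i+1}$. So Lemma 2 provides a frame for which the output $\bar x$ is orthogonal to $v_N$, and then $f(\bar x)\ge\eta$.

On the other hand, $\|\eta V\mathbf 1\|\le5\sqrt{m/N}\le5/m$ and $f(\eta V\mathbf 1)=\eta/2$. Hence the error is at least $m/(2(k+2))$.

*Upper bound.* Let $p$ be a known continuous $\lambda$-strongly convex function. We use the standard weighted dual averaging (compare [1]):

$$x_j=\arg\min_{x\in Q_1}\{\psi_{j-1}(x)+j\,p(x)\},\qquad\psi_j(x)=\sum_{i\le j}i\big[f(x_i)+\langle f'(x_i),x-x_i\rangle+p(x)\big].$$

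The function minimized by $x_j$ is $\lambda B_j$-strongly convex, with $B_j=\frac12j(j+1)$. Therefore

$$\min_{Q_1}\psi_j\ \ge\ \min_{Q_1}\psi_{j-1}+j\,(f+p)(x_j)-\frac{j^2M^2}{2\lambda B_j}.$$

The last fraction is at most $M^2/\lambda$. Summing over $j\le k$, we see that $\bar x=B_k^{-1}\sum_{j\le k}j\,x_j$ satisfies

$$f(\bar x)+p(\bar x)\le f^*+p(x^*)+\frac{2M^2}{\lambda k}. \tag{7.1}$$

Take $p=\theta g$, where $g$ is any fixed function of our class. For $\Delta=f(\bar x)-f^*$ we get

$$\Delta\le\theta M\sqrt{\frac{2\Delta}\sigma}+\frac{2M^2}{\theta\sigma k},\qquad\text{and so}\qquad\Delta\le\frac{M^2}\sigma\Big(2\theta^2+\frac4{\theta k}\Big).$$

The choice $\theta=k^{-1/3}$ gives $\Delta\le6M^2/(\sigma k^{2/3})$.

The bound $O(\chi M^2/(\sigma k))$ comes from restarts, as in [3]. Every point of $Q_1$ is within $2M/\sigma$ of $x^*$ and has residual at most $2M^2/\sigma$. Perform the rounds (5.3), using (7.1) in place of Lemma 1. A round with radius $r$ takes $O(\chi M^2/(\sigma r)^2)$ calls and again ensures (5.4). Summing these costs completes the proof. $\square$

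Thus, in the worst norm, knowledge of the structure (1.1) doubles the exponent of the rate, from $2/3$ to $4/3$. If the strong convexity is carried by $\hat f$, as in [8], the exponent is tripled.

Our last example concerns smooth problems. Suppose that a quadratic function has a Hessian $H$ with

$$\sigma\|h\|^2\le\langle Hh,h\rangle\le\varkappa\sigma\|h\|^2.$$

In any norm, a step of steepest descent reduces the residual by the factor $1-1/\varkappa$. In a Euclidean norm, accelerated methods replace $\varkappa$ by $\sqrt\varkappa$. In general this is impossible.

**Theorem 4** *Let $m\ge1$, and let $k\ge m$ be an integer. There is a norm on a space of dimension $O(k^9\ln(k+1))$ with the following property. For every deterministic method that computes at most $k$ values and gradients, there is a quadratic function with condition number $\varkappa\le62m$ in this norm for which the output satisfies*

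$$f(\bar x)-f^*\ \ge\ \frac1m\,e^{-2(k+2)/m}\,\big(f(0)-f^*\big).$$

**Proof:**
Take $N=k+2$, the norm (3.4), and

$$f(x)=\tfrac1{2m}|x|^2+\tfrac m2|A_Vx-v_1|^2,\qquad x\in\mathbb R^n.$$

Its Hessian form is $W_V(h)^2$. By (3.4) and (3.6), it lies between $\frac1{49}\|h\|^2$ and $\frac54m\|h\|^2$.

The minimizer is $x^*=Vy^*$, where $y^*$ solves

$$y_{j-1}+y_{j+1}=(2+m^{-2})y_j,\quad j=1,\dots,N,\qquad y_0=1,\quad y_{N+1}=y_N.$$

Define $\beta>0$ by $2\cosh\beta=2+m^{-2}$. Then $\beta\le1/m$, and

$$y_j^*=\frac{\cosh((N+\frac12-j)\beta)}{\cosh((N+\frac12)\beta)}.$$

In particular, $y_N^*\ge e^{-N/m}$.

By Lemma 2 and (3.3), there is a frame for which $\bar x$ is orthogonal to $v_N$. The first inequality in (3.6) now gives

$$f(\bar x)-f^*=\tfrac12W_V(\bar x-x^*)^2\ge\tfrac12(y_N^*)^2\ge\tfrac12e^{-2N/m}.$$

Finally, $f(0)-f^*\le f(0)=m/2$. $\square$

Hence, in the worst case over norms, a deterministic method needs $\Omega(\varkappa\ln\frac1\epsilon)$ gradients to reach relative accuracy $\epsilon$, for $\varkappa\ge62$ and $\epsilon\to0$. Up to a constant factor, this is the complexity of steepest descent.

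All our lower bounds concern deterministic methods and a specially constructed norm. We do not know whether randomized methods can improve the exponent $4/3$, or whether this exponent is attained by one of the classical families of norms.
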